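\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RAC}{\operatorname{RAC}}
\newcommand{\dd}{\,\mathrm d}

\title{Arbitrarily Slow Scarring and the Optimal Diophantine\\ Leakage Exponent on Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

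\begin{document}
\maketitle

\begin{abstract}
On a compact metric graph with rationally independent edge lengths, failure of the Graph Geometric Control Condition rules out exact controllability of the Schr\"odinger equation, because eigenfunctions scar on an uncontrolled cycle or path. Nguyen, who proved this, also bounded the mass outside the scar by $Ck^{-2/\tau}$ along a sequence of frequencies $k$ when the lengths have Diophantine type $\tau$. We study how far these results can be strengthened.

First, rational independence alone gives no rate on large classes of graphs. Suppose that the control meets every edge of a spanning tree in a graph of girth at least four, or every edge outside one cycle with at least three edges in a $2$-connected graph whose degrees are at least three. Given any rate of decay, we construct a dense set of rationally independent metrics for which observability degenerates no faster than that rate. For a logarithmic rate, all states of positive Sobolev regularity are then controllable in any time. Second, for a regularly accessible scar and lengths of rational rank $r\ge2$ and type $\tau>r-1$, the exponent $2/\tau$ can be raised to any number below $2g/\tau$, where $g>1$ solves $g+\dots+g^{r-1}=\tau$. A tree with rationally dependent lengths shows that it cannot be raised above $2g/\tau$. Third, on the theta graph controlled on one edge, the smallest loss among rationally independent metrics is exactly one derivative.
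\end{abstract}

\section{Introduction}

A control set $\omega$ on a compact metric graph satisfies the Graph Geometric Control Condition (GGCC) when it meets every \emph{primitive support}, that is, every simple cycle and every simple path between two exterior vertices. Ammari, Duca, Joly and Le Balc'h \cite{ADJL} showed that GGCC implies exact controllability of the Schr\"odinger equation. Nguyen \cite{Ng} proved the converse for rationally independent lengths, by finding eigenfunctions that concentrate on any prescribed primitive support. Under a Diophantine condition, the concentration in \cite{Ng} is polynomially fast, so controllability fails by a positive number of derivatives.

This leaves two questions. Does rational independence by itself force some rate? And is the polynomial exponent the right one? The first is not settled by the fact, noted in \cite[Remark 6.5]{Ng}, that a dense orbit on a torus may approach a given point slowly. The scar on a cycle appears when the phases $k\ell_e$ of its edges are close to $0$, and Dirichlet's theorem brings them there at a polynomial rate for \emph{every} metric. To slow the scar down, the rest of the graph has to interfere at each of these returns.

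Our first result is that such interference can be arranged with rationally independent lengths. We begin with metrics for which the controlled edges resonate whenever an uncontrolled primitive support does. The scar then belongs to a multiple eigenspace, and the first-order splitting of this eigenspace pushes mass onto the controlled edges. We design these metrics so that the resulting estimate is uniform when a single edge length is changed arbitrarily. Infinitely many such changes, one edge at a time, remove all rational relations at a cost that grows as slowly as we please.

Our second result identifies the best exponent under the Diophantine hypothesis of \cite{Ng}. It is strictly larger than the known one, and it depends on the rational rank of the lengths as well as on their type. Our third result shows that the geometric hypotheses of the first cannot simply be dropped: on the theta graph, rational independence does force a polynomial rate.

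\subsection{Main results}

Let $\G=(\V,\E)$ be a finite connected graph with edge lengths $\ell\in(0,\infty)^\E$. Vertices of degree one are \emph{exterior} and carry a fixed Dirichlet or Neumann condition. The other vertices are \emph{interior} and carry Kirchhoff conditions; we assume that there is at least one. The Laplacian is denoted by $\Delta$. An edge is \emph{controlled} if it meets the nonempty open set $\omega$, and $\E_\omega$ is the set of controlled edges. We consider weighted observability estimates
\begin{equation}\label{eq:obs}
\bigl\|\psi(\sqrt{-\Delta})z_0\bigr\|_{L^2(\G)}^2
\le C\int_0^T\|e^{it\Delta}z_0\|_{L^2(\omega)}^2\dd t,
\qquad z_0\in L^2(\G).
\end{equation}
For an eigenfunction $u$ with eigenvalue $k^2$, this gives $\|u\|_{L^2(\omega)}\ge c\,\psi(k)\|u\|_{L^2(\G)}$. If $\psi$ is nonincreasing, it also gives $\mathfrak o_T(\Lambda)\ge c\,\psi(\sqrt\Lambda)^2$. Here $\mathfrak o_T(\Lambda)$ is the truncated observation level of \cite{Ng}, the infimum of the integral in \eqref{eq:obs} over unit vectors with spectrum in $[0,\Lambda]$.

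We call the equation $i\partial_ty=-\Delta y+\mathbf 1_\omega v$ \emph{controllable with loss $s$} in time $T$ if any two states in the domain of $(1-\Delta)^{s/2}$ can be joined by a control $v\in L^2((0,T)\times\omega)$. By duality, this is equivalent to \eqref{eq:obs} with $\psi(k)=(1+k)^{-s}$. Loss $0$ is exact controllability.

Form the subgraph of controlled edges, and merge all its Dirichlet vertices into one point. Call the components of the result \emph{control components}. For an edge set $K$, let $|K|$ be its number of edges, and let $\kappa(K)$ be the number of control components that contain an interior vertex of $\G$ lying on $K$.

\begin{theorem}[Arbitrarily small loss]\label{thm:slow}
Fix $\G$ and $\E_\omega$. Assume that every interior vertex lies on a controlled edge, and that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item every uncontrolled primitive support $K$ satisfies $|K|\ge\kappa(K)+3$;
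\item the uncontrolled edges form a single simple cycle $K$, and $|K|\ge\kappa(K)+2$.
\end{enumerate}
Let $\psi:[0,\infty)\to(0,1]$ be nonincreasing and tend to $0$. Then there is a dense set of rationally independent $\ell\in(0,\infty)^\E$ for which \eqref{eq:obs} holds for every $T>0$ and every open $\omega$ that meets each edge of $\E_\omega$.
\end{theorem}

\begin{corollary}[No rate from rational independence]\label{cor:slow}
The conclusion of Theorem~\ref{thm:slow} holds in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\G$ is loopless and $2$-connected, all degrees are at least three, and $\E_\omega$ is the complement of a simple cycle $K$ with $|K|\ge3$.
\item $\G$ has girth at least four, and $\E_\omega$ contains a spanning tree.
\end{enumerate}
In case (i), for the metrics so obtained, every normalized eigenfunction satisfies $\|u\|_{L^2(\G\setminus K)}\ge c\,\psi(k)$. In both cases, a dense set of rationally independent metrics is controllable with every loss $s>0$ in every time.
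\end{corollary}

When GGCC fails, \cite[Theorem 7.4]{Ng} excludes loss $0$ for these metrics, so the condition $\psi\to0$ cannot be removed. The failure of GGCC may be extensive. On the complete bipartite graph $K_{n,n}$, case (ii) uses $2n-1$ controlled edges, whereas GGCC needs at least $(n-1)^2$.

For the second result, let $r\ge2$ be an integer and let $\tau>r-1$. Define $g>1$ and $\sigma\le1$ by
\begin{equation}\label{eq:sigma}
g+g^2+\dots+g^{r-1}=\tau,
\qquad
\sigma=\frac g\tau=\frac1{1+g+\dots+g^{r-2}}.
\end{equation}
The rank and type of a metric, and the regular accessibility condition $\RAC(K,\ell)$ of \cite{Ng}, are recalled in Section~\ref{sec:prelim}. That condition holds for every proper primitive support when $\ell$ is rationally independent \cite[Corollary 5.9]{Ng}.

\begin{theorem}[Optimal leakage exponent]\label{thm:exponent}
Let $r$, $\tau$ and $\sigma$ be as above.
\begin{enumerate}[label=(\roman*)]
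\item Let $\ell$ have rank $r$ and type $\tau$, and let $K$ be a proper primitive support with $\RAC(K,\ell)$. For every $0<s<\sigma$ there are normalized eigenfunctions $u_n$, with frequencies $k_n\to\infty$, such that
\[
\|u_n\|_{L^2(\G\setminus K)}^2\le Ck_n^{-2s}.
\]
For $r=2$, where $\sigma=1$, no assumption on the type is needed.
\item There are a tree, a path $K$ and a rationally dependent metric satisfying the hypotheses of (i) for which every normalized eigenfunction obeys
\[
\|u\|_{L^2(\G\setminus K)}^2\ge c\,k^{-2\sigma}.
\]
If $\omega$ meets exactly the edges outside $K$, then, in any time, this example is controllable with loss $s$ if and only if $s\ge\sigma$.
\end{enumerate}
\end{theorem}

Under the hypotheses of (i), \cite[Theorem 6.4]{Ng} gives $s=1/\tau$. For $r=3$ the optimal value is $\sigma=2/(1+\sqrt{1+4\tau})$, and in general $\sigma\sim\tau^{-(r-2)/(r-1)}$ as $\tau\to\infty$.

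Finally, the \emph{theta graph} consists of two vertices joined by three edges $e_1,e_2,e_3$.

\begin{theorem}[A rate for all rationally independent metrics]\label{thm:theta}
For every rationally independent metric on the theta graph, there are normalized eigenfunctions with $k_n\to\infty$ and $\|u_n\|_{L^2(e_3)}\le C/k_n$. Hence, if $\omega\subset e_3$, no loss $s<1$ is possible in any time. Loss $1$ is achieved in every time when $\ell_{e_1}/\ell_{e_2}$ is badly approximable.
\end{theorem}

The cycle $K=e_1\cup e_2$ has $|K|=\kappa(K)+1$. The constant $2$ in Theorem~\ref{thm:slow}(b) is therefore best possible.

\subsection{Related work}

\paragraph{Control without GGCC.}
Observability with a loss of derivatives under Diophantine conditions is a central theme of the monograph of D\'ager and Zuazua \cite{DZ}. The closest precedent for our starting metrics is the four-edge star of \cite[Theorem 1.11]{ADJL}. Its lengths are equal in pairs, and it is exactly controllable in some time without GGCC when the ratio of the two lengths is badly approximable. We take from that example the idea of combining rational relations with one badly approximable ratio. Its symmetry argument is replaced here by a dimension count that tolerates a free edge. To pass from stationary estimates to observability, we use the method of Burq--Zworski \cite{BZ} and Miller \cite{Mi} together with the generalized Ingham inequalities of \cite{AM,BKL}.

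\paragraph{Scars on metric graphs.}
Scarred eigenfunctions were studied by Schanz and Kottos \cite{SK} and by Berkolaiko, Keating and Winn \cite{BKW}. Colin de Verdi\`ere \cite{CdV} classified their minimal supports for generic lengths, and Colin de Verdi\`ere and Truc \cite{CT} estimated the density of the related narrow resonances. The rate at which a prescribed scar forms on a fixed metric is the subject of \cite[Section 6]{Ng}, whose local analysis we use as Lemma~\ref{lem:local}.

\paragraph{Uniform Diophantine approximation.}
The iteration in Section~\ref{sec:limit} follows Khintchine's construction of singular vectors \cite{Kh}; see \cite{KMW} for a general version. Inhomogeneous approximation is governed by the \emph{uniform} homogeneous exponent \cite{BL}, and Marnat and Moshchevitin \cite{MM} found the optimal bound for that exponent in terms of the ordinary one. Theorem~\ref{thm:exponent}(i) combines these facts with Lemma~\ref{lem:local}. The transference inequality is known to be sharp for almost every target \cite{BL}, but the phases of a scar on its support are rational multiples of $\pi$. For part (ii) we therefore adapt the almost orthogonal bases of Roy \cite{Roy} so that they respect a parity constraint. Theorem~\ref{thm:theta} rests on a result of Kraaikamp and Liardet \cite{KL}.

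\paragraph{Positioning of the present work.}
The main new step is the construction of rationally independent metrics that are better observed than all Diophantine ones, with a bound valid at every frequency. To our knowledge, no rationally independent metric violating GGCC was previously known to be controllable with arbitrarily small loss.

\section{Metric-graph and arithmetic preliminaries}\label{sec:prelim}

Write $\T=\R/2\pi\Z$. Orient every edge $e$ from an interior vertex $e^-$ to a vertex $e^+$. For $k>0$, a vector $a=(a_e)_{e\in\E}$ with $a_e=(x_e,p_e)\in\C^2$ describes the edgewise solution
\begin{equation}\label{eq:wave}
w_e(t)=x_e\cos kt+p_e\sin kt,\qquad 0\le t\le\ell_e.
\end{equation}
For $\theta\in\T^\E$, put $\vartheta_e=\theta_e+\pi/2$ if $e^+$ is an exterior Neumann vertex, and $\vartheta_e=\theta_e$ otherwise. Set
\begin{equation}\label{eq:plus}
x_e^+=x_e\cos\vartheta_e+p_e\sin\vartheta_e,
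\qquad
p_e^+=-x_e\sin\vartheta_e+p_e\cos\vartheta_e.
\end{equation}
The \emph{values} of $a$ at a vertex $v$ are the numbers $x_e$ with $e^-=v$ and $x_e^+$ with $e^+=v$. Let $M(\theta)a$ be the vector that lists
\begin{itemize}[nosep]
\item the differences of the values at each interior vertex;
\item the flux $\sum_{e^-=v}p_e-\sum_{e^+=v}p_e^+$ at each interior vertex $v$;
\item the value at each exterior vertex.
\end{itemize}
The shift by $\pi/2$ turns the last entry into the Neumann condition where required. Thus \eqref{eq:wave} satisfies the vertex conditions if and only if $M(k\ell)a=0$.

Let $a_\omega$ be the restriction of $a$ to $\E_\omega$, and define
\begin{equation}\label{eq:h}
h_\ell(k)=\min_{|a|=1}\bigl(k^2|M(k\ell)a|^2+|a_\omega|^2\bigr)^{1/2}.
\end{equation}
This is a continuous function of $(\ell,k)\in\R^\E\times\R$. Since $M$ is real, the minimum is attained at a real vector. Lower bounds for $h_\ell$ are converted into \eqref{eq:obs} in Section~\ref{sec:control}.

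We use two standard spectral facts. If the total length is at most $L$, then every positive eigenvalue is at least $(\pi/2L)^2$ \cite{Ni}. By Weyl's law with bounded remainder \cite{BK}, any interval of length $R$ contains at most $C(1+\sqrt R)$ eigenvalues.

The \emph{rank} of $\ell$ is the rank $r$ of the group $\sum_e\Z\ell_e$. Let $\beta=(\beta_1,\dots,\beta_r)$ be a basis of this group, so that $\ell=\Xi\beta$ for an integer matrix $\Xi$. This matrix maps $\T^r$ isomorphically onto the closure $H_\ell$ of $\R\ell$ in $\T^\E$. The metric has \emph{type} $\tau$ if
\begin{equation}\label{eq:type}
|q\cdot\beta|\ge c\,|q|^{-\tau}\qquad\text{for all }q\in\Z^r\setminus\{0\}
\end{equation}
and some $c>0$. This is the intrinsic Diophantine condition of \cite{Ng}.

For a proper primitive support $K$, let $\mathcal R_K$ be the set of $\theta$ for which $\ker M(\theta)$ is spanned by a single vector with support $K$. The condition $\RAC(K,\ell)$ means that $H_\ell\cap\mathcal R_K\ne\varnothing$.

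\begin{lemma}[Leakage near a regular scar, {\cite[Corollary 5.3 and Lemma 6.3]{Ng}}]\label{lem:local}
Fix $\ell$ and $\theta^\star\in\mathcal R_K$. If $k$ is sufficiently large and $\rho=\dist(k\ell,\theta^\star)$ is sufficiently small, then there is a normalized eigenfunction $u$ of frequency $k+O(\rho)$ with $\|u\|_{L^2(\G\setminus K)}\le C\rho$.
\end{lemma}

The first cited result shows that the secular set is transverse to $\ell$ at $\theta^\star$, which produces the eigenfrequency. The second bounds the mass outside $K$.

A pair $\alpha\in\R^2$ is \emph{badly approximable} if $|q\cdot\alpha|\ge c/|q|$ for all nonzero $q\in\Z^2$. Such pairs are dense, since they include all pairs with a quadratic irrational ratio.

\begin{lemma}[Badly approximable pairs]\label{lem:pair}
Let $\alpha$ be badly approximable.
\begin{enumerate}[label=(\roman*)]
\item If $\xi\in\T^2$ has finite order and $k_0>0$, then $\dist(k\alpha,\xi)\ge c/k$ for all $k\ge k_0$.
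\item Let $N\ge1$ be an integer and $I$ a nonempty open interval. In each coset of $N\Z^2$ in $\Z^2$, the points $\nu$ with $\nu\cdot\alpha\in I$ are Zariski dense in $\R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi$ have order $N$, and write $k\alpha=2\pi q/N+\delta$ with $q\in\Z^2$ and $|\delta|=\dist(k\alpha,\xi)$. Then $|q|\le Ck$. If $q=0$, then $|\delta|\ge k_0|\alpha|$. Otherwise, rotating $q$ by a right angle gives $|q||\delta|\ge k|q^\perp\cdot\alpha|\ge ck/|q|$.

(ii) As $\alpha_1/\alpha_2$ is irrational, the set contains a point $\nu^0$, and $N\Z^2$ contains independent vectors $\gamma_1,\gamma_2$ with $|\gamma_i\cdot\alpha|$ arbitrarily small. For each $D$, the set therefore contains a grid $\{\nu^0+i\gamma_1+j\gamma_2:0\le i,j\le D\}$. No nonzero polynomial of degree at most $D$ vanishes on such a grid.
\end{proof}

\section{Resonant metrics with one free edge}\label{sec:free}

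In this section and the next, the hypotheses of Theorem~\ref{thm:slow} are in force. We use lengths of the form $\ell_e=\nu_e\cdot\alpha$, with $\nu_e\in\Z^2$ and $\alpha$ badly approximable. Let $\mathcal C$ be the set of controlled edges that do not end at an exterior Neumann vertex.

\subsection{First-order obstructions}

A sequence along which $h_\ell$ tends to zero will produce a flow on uncontrolled edges at leading order, and a vertex potential at the next order. The following definition records the linear spaces in which they lie. The edge $f$ is the one whose length is left free.

\begin{definition}[Patterns]\label{def:pattern}
A \emph{pattern} consists of an edge $f\in\E$, a nonempty connected set $F$ of uncontrolled edges, and signs $\varepsilon\in\{\pm1\}^\E$. Put $F_f=F\setminus\{f\}$. Let $Z$ be the space of $p\in\R^F$, extended by zero, such that
\[
\sum_{e^-=v}p_e=\sum_{e^+=v}\varepsilon_ep_e\qquad\text{at every interior vertex }v.
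\]
A \emph{potential} is a vector $y\in\R^\V$ that vanishes at the exterior vertices and satisfies $\varepsilon_ey_{e^+}=y_{e^-}$ for all $e\in\mathcal C\setminus\{f\}$. Set
\[
Y=\bigl\{(\varepsilon_ey_{e^+}-y_{e^-})_{e\in F_f}:\ y\text{ is a potential}\bigr\}.
\]
The pattern is \emph{thin} if $\dim Y+\dim Z\le|F_f|-1$.
\end{definition}

The support of a nonzero element of $Z$ has no leaf at an interior vertex, so it contains a primitive support.

\begin{lemma}[Dimension count]\label{lem:thin}
Consider a pattern for which $Z\ne0$. Under hypothesis (a), it is thin. Under hypothesis (b), it is thin provided that some $y^0\in\{\pm1\}^\V$ satisfies $\varepsilon_e=y^0_{e^+}y^0_{e^-}$ for all $e\in(F\cup\mathcal C)\setminus\{f\}$.
\end{lemma}

\begin{proof}
Put $\iota=1$ if $f\in\mathcal C$, and $\iota=0$ otherwise. Since $F$ and $\mathcal C$ are disjoint, $|F_f|\ge|F|-1+\iota$. It is therefore enough to prove
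\begin{equation}\label{eq:count}
\dim Y+\dim Z\le|F|-2+\iota.
\end{equation}
Consider the graph with vertex set $\V$ and edge set $\mathcal C\setminus\{f\}$, with the Dirichlet vertices merged. At most $\kappa(F)+\iota$ of its components contain an interior vertex lying on $F$. On each of them, a potential is determined by one value. Hence $\dim Y\le\kappa(F)+\iota$.

Assume (a). Choose a primitive support $K\subset F$, and let $n$ be the number of interior vertices on $F$ but not on $K$. Delete one edge of $K$, taking an end edge if $K$ is a path. Then attach the $n$ remaining interior vertices one by one, using one edge of $F$ for each. The result is a tree with $|K|-1+n$ edges and at most one exterior vertex. It supports no nonzero element of $Z$, so $\dim Z\le|F|-|K|+1-n$. Also $\kappa(F)\le\kappa(K)+n\le|K|-3+n$. This gives \eqref{eq:count}.

Assume (b). Then $F=K$ and $\dim Z=1$. If one of the components counted above contains the Dirichlet vertices, all potentials vanish on it. If none does, the vector equal to $y^0$ on these components and to zero elsewhere is a potential whose image in $Y$ is zero. In both cases $\dim Y\le\kappa(K)+\iota-1\le|K|-3+\iota$, and \eqref{eq:count} follows.
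\end{proof}

Let $\mathcal X$ be the set of $\nu=(\nu_e)\in(\R^2)^\E$ with at least one of two properties. Either two of the vectors $\nu_e$ are linearly dependent, or there are a thin pattern, a vector $p\in Z$ with no zero entry on $F$, and a nonzero $\eta\in\R^2$ such that
\begin{equation}\label{eq:bad}
\bigl(p_e\,\nu_e\cdot\eta\bigr)_{e\in F_f}\in Y.
\end{equation}

\begin{lemma}[Generic planes avoid thin patterns]\label{lem:generic}
The set $\mathcal X$ is contained in the zero set of a nonzero polynomial. The same is true within the affine space on which two given vectors $\nu_{e_1},\nu_{e_2}$ form the standard basis of $\R^2$.
\end{lemma}

\begin{proof}
Fix a thin pattern. The vectors $(b_e/p_e)_{e\in F_f}$, with $b\in Y$ and $p$ as above, form a semialgebraic cone. We may normalize $|p|=1$, so this cone has dimension at most $\dim Y+\dim Z-1\le|F_f|-2$. For a fixed unit vector $\eta$, the linear map $\nu\mapsto(\nu_e\cdot\eta)_{e\in F_f}$ is onto, so the preimage of the cone has codimension at least two. The union of these preimages over the unit circle has codimension at least one. There are finitely many patterns. Thus $\mathcal X$ is a semialgebraic null set, and any such set lies in a proper algebraic set.

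The set $\mathcal X$ is invariant under the diagonal action of $\mathrm{GL}_2(\R)$. If its slice over the standard basis had positive measure, so would its slice over every basis, contrary to Fubini's theorem. This proves the second assertion.
\end{proof}

\subsection{Uniform observation along coordinate lines}

Let $\mathbf 1_f\in\R^\E$ be the coordinate vector of an edge $f$.

\begin{proposition}[One-edge deformations]\label{prop:lines}
Let $O\subset(0,\infty)^\E$ be nonempty and open, and let $k_0>0$. There are a nonempty set $\mathcal S\subset O$ and a set $\E'\subset\E$ such that, for all $\ell\in\mathcal S$ and $f\in\E'$:
\begin{enumerate}[label=(S\arabic*)]
\item the lengths $\ell_e$ with $e\notin\E'$ are rationally independent;
\item $\ell$ is an accumulation point of $\mathcal S\cap(\ell+\R\mathbf 1_f)$;
\item $\inf\{h_{\ell'}(k):\ k\ge k_0,\ \ell'\in\ell+\R\mathbf 1_f\}>0$.
\end{enumerate}
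\end{proposition}

\begin{proof}
\emph{The set $\mathcal S$ under hypothesis (a).}
Take $\alpha=(1,\sqrt2)$ and $\E'=\E$, so that (S1) is vacuous. Let $\Pi$ be a nonzero polynomial vanishing on $\mathcal X$. Let $\mathcal S$ consist of the metrics $\ell_e=\nu_e\cdot\alpha$ in $O$ such that $\nu_e\in\Z^2$, $\Pi(\nu)\ne0$, and
\begin{equation}\label{eq:lockA}
\nu_e\in4\,(\Z\nu_{e_1}+\Z\nu_{e_2}+\Z\nu_{e_3})
\end{equation}
whenever $e$ is controlled and $e_1,e_2,e_3$ are distinct and uncontrolled.

Let $N$ be four times the product of $|\det(\nu_{e_1},\nu_{e_2})|$ over all pairs of distinct uncontrolled edges. Then $N\Z^2\subset4(\Z\nu_{e_1}+\Z\nu_{e_2})$ for each such pair. To find an element of $\mathcal S$, fix an open box in $O$. By Lemma~\ref{lem:pair}(ii), we can choose the uncontrolled $\nu_e$ compatibly with the box so that $\Pi$ remains a nonzero polynomial in the controlled variables. In particular $N\ne0$. By the same lemma, we can then choose the controlled $\nu_e$ in $N\Z^2$, compatibly with the box and with $\Pi(\nu)\ne0$.

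Now let $\ell\in\mathcal S$, and replace one vector $\nu_f$ by an element of $\nu_f+N\Z^2$. If $f$ is controlled, \eqref{eq:lockA} is clearly preserved. If $f$ is uncontrolled, the lattices on the right of \eqref{eq:lockA} do not change, because the two other generators already span a lattice containing $N\Z^2$. Lemma~\ref{lem:pair}(ii) provides such replacements with $\Pi\ne0$ and with an arbitrarily small nonzero change of $\ell_f$. This proves (S2).

\emph{The set $\mathcal S$ under hypothesis (b).}
Here $|K|\ge3$. Choose adjacent edges $e_1,e_2$ of $K$, and put $\E'=\E\setminus\{e_1,e_2\}$. Fix $\nu_{e_1}=(1,0)$ and $\nu_{e_2}=(0,1)$, and take a badly approximable $\alpha$ in the projection of $O$ to these two coordinates. Since $e_1\cup e_2$ is a path with three distinct vertices, there is $b\in(\Z^2)^\V$ such that
\begin{equation}\label{eq:lockB}
\nu_e\equiv b_{e^+}+b_{e^-}\pmod{2\Z^2}
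\end{equation}
for $e=e_1,e_2$. Let $\Pi$ be the polynomial given by the second part of Lemma~\ref{lem:generic}. Let $\mathcal S$ consist of the metrics $\ell_e=\nu_e\cdot\alpha$ in $O$ for which $\Pi(\nu)\ne0$ and \eqref{eq:lockB} holds on every edge. Property (S1) is clear. Nonemptiness and (S2) follow from Lemma~\ref{lem:pair}(ii) with $N=2$.

\emph{Proof of (S3): leading order.}
Suppose that (S3) fails. Then there are $k_j\ge k_0$, $\ell^j\in\ell+\R\mathbf 1_f$ and real unit vectors $a^j$ with
\begin{equation}\label{eq:fail}
k_j|M(k_j\ell^j)a^j|+|a^j_\omega|\longrightarrow0.
\end{equation}
Pass to a subsequence such that $a^j\to a$, $k_j\ell^j\to\theta$ in $\T^\E$, and $k_j\alpha\to\xi$ in $\T^2$. Then $M(\theta)a=0$, $a_\omega=0$, and $\theta_e=\nu_e\cdot\xi$ for $e\ne f$.

Every interior vertex lies on a controlled edge, so all values of $a$ vanish. Thus $x_e=0$ and $p_e\sin\vartheta_e=0$ for all $e$. Let $F$ be a connected component of the support of $p$. On $F$ we have $\vartheta_e\in\pi\Z$, and hence $\theta_e\in\frac\pi2\Z$. By the flux conditions, $F$ contains a primitive support.

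Under (a), this support has at least four edges, so $F\setminus\{f\}$ has at least three. Their vectors $\nu_e$ are pairwise independent, so $\xi$ has finite order. By \eqref{eq:lockA}, $\theta_e=0$ in $\T$ for every controlled $e\ne f$.

Under (b), we have $F=K$ and $f\ne e_1,e_2$, so $\xi\in\{0,\pi\}^2$. Put $y^0_v=\cos(b_v\cdot\xi)=\pm1$. By \eqref{eq:lockB}, $\cos\theta_e=y^0_{e^+}y^0_{e^-}$ for all $e\ne f$.

In both cases, $\varepsilon_e=\cos\vartheta_e$ is a sign for $e\in F\cup(\mathcal C\setminus\{f\})$. Put $\varepsilon_e=1$ on the other edges. Then $p|_F\in Z$, and the pattern $(f,F,\varepsilon)$ is thin by Lemma~\ref{lem:thin}.

\emph{Proof of (S3): first order.}
Write $k_j\alpha=\xi+\rho_j\eta_j$ in $\T^2$, where $\rho_j=\dist(k_j\alpha,\xi)\to0$ and $|\eta_j|=1$. We may assume that $\eta_j\to\eta$. By Lemma~\ref{lem:pair}(i), $\rho_j\ge c/k_j$. Hence \eqref{eq:fail} gives
\[
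|M(k_j\ell^j)a^j|=o(\rho_j).
\]
Let $y^j_v$ be one of the values of $a^j$ at $v$ if $v$ is interior, and let $y^j_v=0$ if $v$ is exterior. For $e\in(F\cup\mathcal C)\setminus\{f\}$, formula \eqref{eq:plus} yields
\begin{align*}
\varepsilon_ey^j_{e^+}-y^j_{e^-}
&=x^j_e\bigl(\cos(\rho_j\,\nu_e\cdot\eta_j)-1\bigr)+p^j_e\sin(\rho_j\,\nu_e\cdot\eta_j)+o(\rho_j)\\
&=\rho_j\,p_e\,\nu_e\cdot\eta+o(\rho_j).
\end{align*}
Divide by $\rho_j$. The range of a linear map between finite-dimensional spaces is closed. So there is $y\in\R^\V$, vanishing at the exterior vertices, with
\[
\varepsilon_ey_{e^+}-y_{e^-}=p_e\,\nu_e\cdot\eta
\qquad\text{for all }e\in(F\cup\mathcal C)\setminus\{f\}.
\]
Since $p_e=0$ on $\mathcal C$, the vector $y$ is a potential, and \eqref{eq:bad} holds. Thus $\nu\in\mathcal X$, which contradicts $\Pi(\nu)\ne0$.
\end{proof}

\section{Passage to rationally independent metrics}\label{sec:limit}

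The constant in (S3) depends on the line, but not on the size of the step taken along it. We can therefore choose each step after the constant is known, and make it so small that it is felt only at frequencies where the prescribed weight has dropped below that constant.

\begin{proposition}[Removal of all rational relations]\label{prop:limit}
Let $O\subset(0,\infty)^\E$ be nonempty and open, and let $k_0>0$. Let $\phi:[0,\infty)\to(0,1]$ be continuous and tend to $0$. There are a rationally independent $\ell\in O$ and $c>0$ such that $h_\ell(k)\ge c\,\phi(k)$ for all $k\ge k_0$.
\end{proposition}

\begin{proof}
Take $\mathcal S$ and $\E'$ from Proposition~\ref{prop:lines}, and choose $\ell^0\in\mathcal S$. Since $\E'\ne\varnothing$, (S3) gives $c>0$ with $h_{\ell^0}>c\phi$ on $[k_0,\infty)$. Enumerate $\Z^\E\setminus\{0\}$ as $m^1,m^2,\dots$, and put $O_0=O$. We construct points $\ell^j\in\mathcal S$ and open balls $O_j\ni\ell^j$, of radius less than $1/j$, such that
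\begin{equation}\label{eq:induct}
h_{\ell^j}>c\phi\ \text{ on }[k_0,\infty),
\qquad
\overline{O_j}\subset O_{j-1}\cap\{\ell:m^j\cdot\ell\ne0\}.
\end{equation}

If $m^j\cdot\ell^{j-1}\ne0$, take $\ell^j=\ell^{j-1}$. Otherwise, (S1) provides $f\in\E'$ with $m^j_f\ne0$. By (S3) and $\phi\to0$, there is $k_1\ge k_0$ such that $h_{\ell'}>c\phi$ on $[k_1,\infty)$ for all $\ell'\in\ell^{j-1}+\R\mathbf 1_f$. By continuity, the same inequality holds on the compact interval $[k_0,k_1]$ when $\ell'$ is close to $\ell^{j-1}$. By (S2), we can choose such a point $\ell^j\ne\ell^{j-1}$ in $\mathcal S\cap O_{j-1}$. Then $m^j\cdot\ell^j\ne0$. In either case, a small ball around $\ell^j$ completes \eqref{eq:induct}.

The points $\ell^j$ converge to a point $\ell$ that lies in every $O_j$. It is rationally independent, and $h_\ell\ge c\phi$ on $[k_0,\infty)$ by continuity.
\end{proof}

\section{Optimal Diophantine scar accessibility}\label{sec:dioph}

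\subsection{Improving the exponent}

The following filling estimate is a standard form of transference; see \cite{BBB,BL}. We include a short proof.

\begin{lemma}[Filling at one scale]\label{lem:fill}
There is $C_r$ with the following property. Let $\beta\in\R^r$ and $Q,L>0$, and suppose that $|q\cdot\beta|>1/L$ for all $q\in\Z^r$ with $0<|q|\le Q$. Then for each $x\in\T^r$ there is $k\in[L,(2C_r+1)L]$ with $\dist(k\beta,x)\le C_r/Q$.
\end{lemma}

\begin{proof}
Let $\chi\ne0$ be a Schwartz function on $\R^{r+1}$ with Fourier support in the ball of radius $1/2$. Put $\Phi(z)=(C_r^2-|z|^2)|\chi(z)|^2$, with $C_r$ so large that $\int\Phi>0$. The transform $\widehat\Phi$ is supported in the unit ball. By Poisson summation,
\[
\int_\R\sum_{n\in2\pi\Z^r}\Phi\bigl(Q(k\beta-x-n),\,k/L-C_r-1\bigr)\dd k
=\frac{L}{(2\pi Q)^r}\sum_{q\in\Z^r}\widehat\Phi\Bigl(\frac qQ,-Lq\cdot\beta\Bigr)e^{iq\cdot((C_r+1)L\beta-x)}.
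\]
Only the term $q=0$ survives, and it is positive. So $\Phi$ is positive at one of the points on the left. That point has norm less than $C_r$, which is the assertion.
\end{proof}

Let $\beta\in\R^r$ have rationally independent entries. Its ordinary exponent $w$ is the supremum of the $t$ for which the system
\[
q\in\Z^r,\qquad 0<|q|\le Q,\qquad|q\cdot\beta|\le Q^{-t}
\]
is solvable for arbitrarily large $Q$. Its uniform exponent $\widehat w$ is defined in the same way, with solvability for all large $Q$. One has $r-1\le\widehat w\le w$. If $r=2$, then $\widehat w=1$ \cite{Kh}. If $r\ge3$ and $w<\infty$, then \cite[Theorem 1]{MM} states that
\begin{equation}\label{eq:MM}
w\ge G\,\widehat w,\qquad\text{where }G>0\text{ solves }1+G+\dots+G^{r-2}=\widehat w.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(i)]
If $r=2$, then $\widehat w=1=1/\sigma$ for every metric of rank $r$. If $r\ge3$, then \eqref{eq:type} gives $w\le\tau$, and \eqref{eq:MM} gives $G+\dots+G^{r-1}\le\tau$. Hence $G\le g$ and $\widehat w\le1/\sigma$.

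Let $0<s<\sigma$. Since $1/s>\widehat w$, the hypothesis of Lemma~\ref{lem:fill} holds with $L=Q^{1/s}$ for arbitrarily large $Q$. Choose $x\in\T^r$ with $\theta^\star=\Xi x\in\mathcal R_K$. The lemma yields arbitrarily large $k$ with $\dist(k\ell,\theta^\star)\le Ck^{-s}$. Now apply Lemma~\ref{lem:local}.
\end{proof}

\subsection{An extremal metric}

\begin{lemma}[Extremal vector with odd near-relations]\label{lem:vector}
Let $r,\tau,g$ be as in \eqref{eq:sigma}. There are $\beta\in(0,\infty)^r$ satisfying \eqref{eq:type}, numbers $Q_j=Q_0^{g^j}\to\infty$, and vectors $q_j\in\Z^r$ with odd first coordinate, such that
\[
|q_j|\le2Q_j,\qquad|q_j\cdot\beta|\le CQ_j^{-\tau}\qquad(j\ge0).
\]
\end{lemma}

\begin{proof}
Start with a basis $q_0,\dots,q_{r-1}$ of $\Z^r$ whose vectors all have first coordinate $1$. Suppose that the basis $q_j,\dots,q_{j+r-1}$ has been constructed. Choose a unit vector $v_j$ in the span of $q_{j+1},\dots,q_{j+r-1}$ that is orthogonal to $q_{j+2},\dots,q_{j+r-1}$. Round the coefficients of $Q_{j+r}v_j$ in that span to even integers, and add $q_j$. This gives
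\[
q_{j+r}\in q_j+2\sum_{i=1}^{r-1}\Z q_{j+i},
\qquad
|q_{j+r}-Q_{j+r}v_j|\le\sum_{i=0}^{r-1}|q_{j+i}|.
\]
Then $q_{j+1},\dots,q_{j+r}$ is again a basis, and $q_{j+r}$ has odd first coordinate. If $Q_0$ is large, induction gives $|q_j|\le2Q_j$, and hence $q_{j+r}/Q_{j+r}=v_j+o(1)$. It follows that the $r-1$ vectors
\begin{equation}\label{eq:gram}
q_{j+1}/Q_{j+1},\ \dots,\ q_{j+r-1}/Q_{j+r-1}
\end{equation}
have Gram matrix $I+o(1)$ as $j\to\infty$.

Let $P_j\in\Z^r$ be the cross product of $q_{j+1},\dots,q_{j+r-1}$. Then $q_j\cdot P_j=\pm1$, and by \eqref{eq:gram},
\[
|P_j|\sim Q_{j+1}\cdots Q_{j+r-1}=Q_j^\tau.
\]
Put $\beta^j=\pm P_j/|P_j|$. Both $\beta^j$ and $\beta^{j+1}$ lie in the two-dimensional orthogonal complement of $q_{j+2},\dots,q_{j+r-1}$. The projection of $q_{j+1}$ to this plane has length $\sim Q_{j+1}$. It is orthogonal to $\beta^j$, and its scalar product with $\beta^{j+1}$ is $\pm1/|P_{j+1}|$. So the sine of the angle between $\beta^j$ and $\beta^{j+1}$ is $\sim Q_{j+1}^{-1-\tau}$. With suitable signs, $\beta^j$ converges to a unit vector $\beta$, and
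\[
|\beta-\beta^j|\le CQ_{j+1}^{-1-\tau}.
\]
Since $q_j\cdot\beta^{j-1}=0$ for $j\ge1$, we obtain $|q_j\cdot\beta|\le CQ_j^{-\tau}$.

To prove \eqref{eq:type}, let $q\in\Z^r$ be large, and choose $j$ with $Q_j\le2|q|<Q_{j+1}$. If $q\cdot P_j=0$, then $q$ is a nonzero integer combination of $q_{j+1},\dots,q_{j+r-1}$. By \eqref{eq:gram} this forces $|q|\ge Q_{j+1}/2$, which is false. Therefore $|q\cdot P_j|\ge1$, and
\[
|q\cdot\beta|\ge|P_j|^{-1}-CQ_{j+1}^{-\tau}\ge\tfrac12Q_j^{-\tau}\ge c\,|q|^{-\tau}.
\]
Passing to multiples shows that $q\cdot\beta\ne0$ for the finitely many remaining $q\ne0$, so \eqref{eq:type} holds. In particular no coordinate of $\beta$ vanishes. Changing the signs of coordinates in $\beta$ and in all $q_j$ makes $\beta$ positive and preserves the other properties.
\end{proof}

\begin{lemma}[Small leakage forces resonance]\label{lem:resonance}
Suppose that the uncontrolled edges form a primitive support $K$, and that every interior vertex lies on a controlled edge. Then, for all $\theta$ and $a$,
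\[
|a|\,\max_{e\in K}|\sin\vartheta_e|\le C\bigl(|M(\theta)a|+|a_\omega|\bigr).
\]
\end{lemma}

\begin{proof}
Put $\delta=|M(\theta)a|+|a_\omega|$. All values of $a$ are $O(\delta)$. Hence $|p_e|$ and $|p_e^+|$ are both $|a_e|+O(\delta)$, and $p_e\sin\vartheta_e=O(\delta)$. By the flux conditions, the numbers $|a_e|$ on consecutive edges of $K$ differ by $O(\delta)$. Thus $|a|\le C(|p_e|+\delta)$ for each $e\in K$. Multiply by $|\sin\vartheta_e|$.
\end{proof}

We now define the example. Let $K$ be a path with consecutive edges $e_1,\dots,e_r$ of lengths $\beta_1,\dots,\beta_r$, taken from Lemma~\ref{lem:vector}. Impose the Neumann condition at the free end of $e_1$ and the Dirichlet condition at the free end of $e_r$. At each of the $r-1$ inner vertices, attach a pendant edge of length $2\beta_1$ with a Neumann end. These attached edges are the controlled ones.

\begin{proposition}[The extremal tree]\label{prop:tree}
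This metric has rank $r$ and type $\tau$, and $\RAC(K,\ell)$ holds. Moreover, for all $k>0$ and all $a$,
\begin{equation}\label{eq:tree}
|a|\le C(1+k)^\sigma\bigl(|M(k\ell)a|+|a_\omega|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The numbers $\beta_i$ form a basis of $\sum_e\Z\ell_e$, which gives the rank and the type. Consider $\theta^\star=\Xi(\pi/2,0,\dots,0)\in H_\ell$. Here $\sin\vartheta_e=0$ on $K$, and $\cos\vartheta_e=0$ on the attached edges. If $M(\theta^\star)a=0$, the value zero propagates along $K$ from its ends. On an attached edge we then have $x_e=0$, and $x_e^+=0$ gives $p_e=0$. The flux conditions leave exactly one free parameter, and a nonzero solution has $p_e\ne0$ throughout $K$. Hence $\theta^\star\in\mathcal R_K$.

Let $|a|=1$ and $\delta=|M(k\ell)a|+|a_\omega|$. By Lemma~\ref{lem:resonance}, $k\beta$ lies within $C\delta$ of a point $x\in(\pi/2,0,\dots,0)+\pi\Z^r$. The first coordinate of $q_j$ is odd, so for every $j$,
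\[
\frac\pi2\le|q_j\cdot x|\le k\,|q_j\cdot\beta|+C|q_j|\delta\le C_0\,kQ_j^{-\tau}+CQ_j\delta.
\]
Take the least $j$ with $C_0k\le Q_j^\tau$. Then $\delta\ge c/Q_j$. If $j\ge1$, minimality gives $C_0k>Q_{j-1}^\tau=Q_j^{1/\sigma}$. So $Q_j\le C(1+k)^\sigma$ in all cases, which proves \eqref{eq:tree}.
\end{proof}

\subsection{The theta graph}

Write $\langle x\rangle$ for the distance from $x$ to $\Z$. The next lemma is due to Kraaikamp and Liardet \cite{KL}; we recall its proof.

\begin{lemma}[Rigidity along convergents]\label{lem:KL}
Let $\lambda$ be irrational, with convergents $p_n/q_n$, and let $\mu\notin\Z+\Z\lambda$. Then $\langle q_n\mu\rangle\ge\frac14q_n|q_n\lambda-p_n|$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails for all large $n$, and let $s_n$ be an integer nearest to $q_n\mu$. Consecutive convergents form a basis of $\Z^2$, so there are integers $m_n,d_n$ with $s_i=m_np_i+d_nq_i$ for $i=n,n+1$. Since $|q_i\lambda-p_i|<1/q_{n+1}$ for both indices,
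\[
|m_n|=|s_nq_{n+1}-s_{n+1}q_n|\le q_{n+1}\langle q_n\mu\rangle+q_n\langle q_{n+1}\mu\rangle<q_n/2.
\]
Comparing the two expressions for $s_n$ shows that $q_n$ divides $m_n-m_{n-1}$. Hence $(m_n,d_n)$ is eventually a constant pair $(m,d)$. Then $\mu=\lim s_n/q_n=m\lambda+d$, a contradiction.
\end{proof}

\begin{proposition}[Fast scars on the theta graph]\label{prop:theta}
If the lengths $\ell_1,\ell_2,\ell_3$ of the theta graph are rationally independent, then there are normalized eigenfunctions with $k_n\to\infty$ and $\|u_n\|_{L^2(e_3)}\le C/k_n$.
\end{proposition}

\begin{proof}
Put $\lambda=\ell_2/\ell_1$, $\mu=\ell_3/\ell_1$ and $k=2\pi x/\ell_1$. The functions
\[
u_{e_i}(t)=\frac{\sin(k\ell_i/2-kt)}{\sin(k\ell_i/2)},\qquad i=1,2,3,
\]
take the values $1$ and $-1$ at the two vertices. They form an eigenfunction when
\begin{equation}\label{eq:cot}
\cot\pi x+\cot\pi\lambda x+\cot\pi\mu x=0.
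\end{equation}
Let $p/q$ be a convergent supplied by Lemma~\ref{lem:KL}, with $q$ large, and put $\delta=|q\lambda-p|$. The interval between $q$ and $p/\lambda$ has length $\delta/\lambda$, so $\langle\mu x\rangle\ge q\delta/8$ on its closure. Its endpoints are therefore consecutive poles of the left side of \eqref{eq:cot}, which decreases from $+\infty$ to $-\infty$ between them. At the zero,
\[
\frac{\|u\|_{L^2(e_3)}}{\|u\|_{L^2(e_1)}}\le C\,\frac{|\sin\pi x|}{|\sin\pi\mu x|}\le\frac{C\delta}{q\delta}\le\frac Ck.\qedhere
\]
\end{proof}

\section{Observability and controllability with loss}\label{sec:control}

Bounds on individual eigenfunctions do not imply \eqref{eq:obs}, since eigenvalues may be very close to each other. We handle close eigenvalues with the following theorem.

\begin{lemma}[Generalized Ingham inequality, \cite{AM,BKL}]\label{lem:ingham}
Let $\Sigma\subset\R$ have $o(R)$ points in an interval of length $R\to\infty$, uniformly in the position of the interval. Then $\Sigma$ can be partitioned into clusters $J=\{\mu_{J,1},\mu_{J,2},\dots\}$, of diameter at most $1$ and of cardinality at most some integer $m$, with the following property. Let $\varphi_{J,n}(t)$ be the divided difference of $\mu\mapsto e^{-i\mu t}$ at $\mu_{J,1},\dots,\mu_{J,n}$. Then, for every $T>0$ and all finitely supported coefficients,
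\[
\sum_{J,n}|c_{J,n}|^2\le C_T\int_0^T\Bigl|\sum_{J,n}c_{J,n}\varphi_{J,n}(t)\Bigr|^2\dd t.
\]
\end{lemma}

The divided differences of a cluster span the same space as its exponentials. The Hermite--Genocchi formula gives $|\varphi_{J,n}(t)|\le|t|^{n-1}$.

\begin{proposition}[From stationary estimates to observability]\label{prop:transfer}
Let $k_0>0$ be such that $-\Delta$ has no eigenvalue in $(0,k_0^2]$. Let $A,B:[0,\infty)\to[1,\infty)$ be nondecreasing. Suppose that, for all $k\ge k_0$ and all $a$,
\begin{equation}\label{eq:AB}
|a|\le A(k)\,k\,|M(k\ell)a|+B(k)|a_\omega|,
\qquad B(k)\le CkA(k).
\end{equation}
Then there is an integer $m$ such that \eqref{eq:obs} holds for every $T>0$ with the weight $A(k+2)^{-m}B(k+2)^{-1}$.
\end{proposition}

\begin{proof}
Norms without a subscript are those of $L^2(\G)$. We first show that, for $u$ in the domain of $\Delta$ and $\lambda\in\R$,
\begin{equation}\label{eq:res}
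\|u\|\le CA(k)\|(\Delta+\lambda)u\|+CB(k)\|u\|_{L^2(\omega)},
\qquad k=\sqrt{\max(\lambda,0)}.
\end{equation}
Put $\delta=\|(\Delta+\lambda)u\|$. If $\lambda\le k_0^2$, the component of $u$ orthogonal to $\ker\Delta$ has norm at most $C\delta$. Since $\ker\Delta$ contains only constants, \eqref{eq:res} follows.

If $\lambda>k_0^2$, put $a_e=(u_e(0),u_e'(0)/k)$, and let $w$ be given by \eqref{eq:wave}. Variation of constants gives
\[
\|u-w\|_\infty+k^{-1}\|u'-w'\|_\infty\le C\delta/k.
\]
As $u$ satisfies the vertex conditions, $k|M(k\ell)a|\le C\delta$. On a fixed interval, the Gram matrix of $\cos kt$ and $\sin kt$ is uniformly positive for $k\ge k_0$. Hence $|a_\omega|\le C\|w\|_{L^2(\omega)}\le C\|u\|_{L^2(\omega)}+C\delta/k$. Finally $\|u\|\le C|a|+C\delta/k$, and \eqref{eq:AB} yields \eqref{eq:res}.

Apply Lemma~\ref{lem:ingham} to the set of eigenvalues. By density, we may take $z_0$ to be a finite combination of eigenfunctions. Decompose the solution by clusters:
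\[
e^{it\Delta}z_0=\sum_Jz_J(t),\qquad z_J(t)=\sum_nc_{J,n}\varphi_{J,n}(t),\qquad c_{J,n}\in L^2(\G).
\]
Let $k_J^2=\min J$, $A_J=A(k_J+2)$ and $B_J=B(k_J+2)$. For $u$ in the spectral subspace of $J$, estimate \eqref{eq:res} holds for \emph{all} real $\lambda$ with $A_J,B_J$ in place of $A(k),B(k)$. For $\lambda\le k_J^2+2$ this follows from monotonicity, and for larger $\lambda$ it follows from $\dist(\lambda,J)\ge1$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$. For $L\ge1$, the function $\zeta(t)=\chi(t/L)z_J(t)$ solves $(i\partial_t+\Delta)\zeta=iL^{-1}\chi'(t/L)z_J$. Apply the preceding estimate to the Fourier transform of $\zeta$ in time. Plancherel's theorem gives
\[
L\|z_J(0)\|^2\le CA_J^2L^{-1}\|z_J(0)\|^2+CB_J^2\int_0^L\|z_J(t)\|_{L^2(\omega)}^2\dd t.
\]
Take $L$ to be a large fixed multiple of $A_J$, and absorb the first term on the right. Since $|\varphi_{J,n}|\le L^{m-1}$ on $[0,L]$, we obtain
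\[
A_J^{-2m}B_J^{-2}\|z_J(0)\|^2\le C\sum_n\|c_{J,n}\|_{L^2(\omega)}^2.
\]
Sum over $J$, and apply Lemma~\ref{lem:ingham} at each point of $\omega$. This proves \eqref{eq:obs}, because the stated weight is at most $A_J^{-m}B_J^{-1}$ at every frequency of the cluster $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $O\subset(0,\infty)^\E$ be nonempty, open and bounded. Choose $L$ larger than the total length of every metric in $O$, and put $k_0=1/L$. No metric in $O$ has an eigenvalue in $(0,k_0^2]$. Choose a continuous nonincreasing $\phi:[0,\infty)\to(0,1]$, tending to $0$, such that
\[
\phi(k+2)\ge\bigl(1+|\log\psi(k)|\bigr)^{-1}\qquad(k\ge0).
\]
Proposition~\ref{prop:limit} gives a rationally independent $\ell\in O$ with $h_\ell\ge c\phi$ on $[k_0,\infty)$. This metric depends on $\omega$ only through $\E_\omega$. By \eqref{eq:h}, condition \eqref{eq:AB} holds with $A=B=C/\phi$. Proposition~\ref{prop:transfer} gives \eqref{eq:obs} with the weight $\phi(k+2)^{m+1}$. Whatever the value of $m$, this weight is at least a positive constant times $\psi(k)$.
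\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
In case (i), every vertex lies on an edge outside $K$. If a control component met $K$ in exactly one vertex, that vertex would be a cut vertex. Hence $\kappa(K)\le\lfloor|K|/2\rfloor\le|K|-2$, and (b) holds. In case (ii), there is only one control component and it contains every vertex. All pendant edges are controlled, so each uncontrolled primitive support is a cycle, with at least four edges. Thus (a) holds. The bound on eigenfunctions follows from \eqref{eq:obs}. For the last assertion, take $\psi(k)=1/\log(3+k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(ii)]
Take the tree of Proposition~\ref{prop:tree}. Since $\sigma\le1$, estimate \eqref{eq:tree} gives \eqref{eq:AB} with $A$ constant and $B(k)=C(1+k)^\sigma$. By Proposition~\ref{prop:transfer}, \eqref{eq:obs} holds with $\psi(k)=(1+k)^{-\sigma}$. This gives the lower bound for eigenfunctions, and controllability with every loss $s\ge\sigma$. If $s<\sigma$, apply part (i) with a positive exponent strictly between $s$ and $\sigma$. The resulting eigenfunctions violate \eqref{eq:obs} with $\psi(k)=(1+k)^{-s}$, for every $T$.
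\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
The eigenfunctions are those of Proposition~\ref{prop:theta}, and they exclude every loss $s<1$. Suppose that $\ell_{e_1}/\ell_{e_2}$ is badly approximable. Lemma~\ref{lem:pair}(i), applied to the four points of $\{0,\pi\}^2$, gives $\max_{i=1,2}|\sin k\ell_{e_i}|\ge c/k$ for $k\ge k_0$. By Lemma~\ref{lem:resonance}, \eqref{eq:AB} holds with $A$ constant and $B(k)=C(1+k)$. Proposition~\ref{prop:transfer} now gives controllability with loss $1$.
\end{proof}

\section{Discussion and scope}

Rational independence decides that a scar exists, but in the geometries of Theorem~\ref{thm:slow} it says nothing about how fast the scar forms. If GGCC fails and $\psi$ decays more slowly than every power, the metrics constructed there have no finite Diophantine type, by \cite[Theorem 6.4]{Ng}. They form a dense null set, and they lose fewer derivatives than any rationally independent metric of finite type. Once a type is imposed, Theorem~\ref{thm:exponent} gives the exact threshold that the hypotheses of \cite{Ng} can guarantee.

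Several points remain open. Theorem~\ref{thm:slow} requires every interior vertex to lie on a controlled edge, and so does not cover sparse control of a large graph. The constant $2$ in hypothesis (b) is sharp, but we do not know whether the constant $3$ in hypothesis (a) can be lowered to $2$. In Theorem~\ref{thm:exponent}(i), the endpoint $s=\sigma$ is not treated. Finally, the extremal tree has rationally dependent lengths, so a larger exponent may hold when the rank equals the number of edges.

\end{document}
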